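\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Window Length for Average Reward POMDPs\\ without Filter Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A window policy for a partially observable Markov decision process (POMDP) applies one fixed rule to the last $L$ actions and observations. We determine how large $L$ must be for such a policy to be $\eps$-optimal in long-run average reward. Earlier guarantees require a stable filter. We assume only that the optimal bias has span at most $H$. For randomized policies the answer is $\Theta(H/\eps)$, independently of the numbers of states, actions and observations. For deterministic policies in POMDPs with $S$ hidden states it is
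\[
\Theta\left(\frac{H}{\eps}\Bigl(1+\frac{\log\log S}{H+\log(1/\eps)}\Bigr)\right).
\]
Both bounds are tight up to universal constants. It also follows that deterministic window policies are near-optimal whenever the optimal gain is independent of the prior. This was previously known for controllers with an internal clock. The proof combines a span-based reduction to a short horizon with a synchronization scheme that lets the policy read a clock from its own actions, while overriding only one action per tick.
\end{abstract}

\section{Introduction}

The simplest way to run reinforcement learning under partial observability is to treat the last $L$ actions and observations as the state. A stationary policy on this surrogate state is a \emph{window policy}. It has no clock and no internal memory. Any method that searches among these policies is limited by the best of them, so one needs to know when the class contains a near-optimal policy and how long the window must be.

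The question is most delicate for the average reward criterion, since the history eventually outgrows every window. Existing answers assume \emph{filter stability}: the posterior of the hidden state forgets the prior, so that the window is almost a sufficient statistic \citep{KY22,KY23,DKY23}. This excludes many simple systems, such as those with a hidden parameter that is revealed only when the agent probes it.

Without filter stability, \citet{YB08} proved that finite-state controllers are near-optimal if the optimal gain is the same for all priors. As \citet{KY23} point out, the resulting finite-memory policies are not stationary, and the result has no bound relating the loss to the window length. To our knowledge, both gaps have remained open.

We close them using an idea of \citet{WWY22}. For fully observed MDPs, they replaced a mixing assumption on all policies by a bound on one quantity, the span $H$ of the optimal bias. Their reduction shows that planning over a horizon of order $H/\eps$ is enough, because a policy that is nearly optimal at that horizon inherits the small span of the optimal values. We show that $H$ can replace filter stability in the same way.

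Specifically, a randomized window policy of length $O(H/\eps)$ is $\eps$-optimal from every initial state. Deterministic policies need an additional term that is doubly logarithmic in the number of hidden states. We prove matching lower bounds for both classes. Table~\ref{tab} compares these results with earlier ones.

\subsection{Related works}

\citet{KY22,KY23} and \citet{DKY24} bound the discounted loss of window policies by filter stability terms, and \citet{JK26} learn such policies under conditions that make the filter contract. \citet{GMR23} derive stability from observability in finite horizon problems. The closest result for average reward is that of \citet{DKY23}. They solve the optimality equation under a contraction condition, and obtain near-optimal window policies when filter stability holds as well. When the filter forgets quickly, these approaches can give windows shorter than $H/\eps$. Our lower bound shows that this is impossible under a span condition alone.

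Controllers with internal memory are near-optimal under constant gain \citep{YB08}, and in fact in every finite POMDP \citep{CSZ22}. The second statement is false for window policies (Section~\ref{sec:rel}). For prediction without control, \citet{SKLV18} show that short windows suffice without mixing. In fully observed MDPs, \citet{ZC24} sharpened the reduction of \citet{WWY22} to the optimal sample complexity.

Several of our tools have precedents. Restarting a finite horizon policy is the basis of \citet{YB08}. Storing information in one's own actions is familiar from repeated games with bounded recall \citep{L88}. Replacing a mixed strategy by a few samples is due to \citet{A94} and \citet{LY94}. Cutting a string by a local rule goes back to the marker lemma of \citet{K82} and to locally consistent parsing \citep{CV86,MSU97,KK19}, from which we take the idea of thinning marks level by level. Those rules make exceptions for periodic stretches. Their locality also exceeds the spacing of the cuts by an unbounded factor, unless the rule is random or adapted to the string. We need one fixed rule with neither defect, and we obtain it by allowing one symbol per segment to be overridden.

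\subsection{Approach}

The first step is the reduction. At a horizon $N=\Theta(H/\eps)$, the optimal value is within $H$ of $N\rho^*$ for every prior, where $\rho^*$ is the optimal gain. By the minimax theorem, a single randomized policy achieves this from every hidden state. It inherits the span bound in a strong form: it can be started in ignorance and stopped at any time, at an expected loss of at most $2H$. An agent with a clock could therefore restart it every $N$ steps.

The second step supplies the clock. Announcing each restart with a fixed string of actions does not work, since good play may require that same string. Instead, we define restart times by a local rule under which \emph{every} action sequence has well separated restarts. We then show that the agent can always provoke the next restart by changing a single action.

The third step removes randomness. The agent cycles through about $\log S$ sampled programs, up to factors polynomial in $H/\eps$. It must remember which program it is running, which takes about $\log\log S$ bits. At a loss of $O(H)$, it can record about $H+\log(1/\eps)$ bits in its actions. This accounts for the ratio in our bound, and a counting argument shows that the ratio is necessary.

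\begin{table}[t]
\centering
\caption{Near-optimal finite-memory policies for average reward POMDPs\label{tab}}
\small
\begin{tabular}{llll}
\toprule
Source & Assumption & Policy class & Window length\\
\midrule
\citet{YB08} & constant gain & internal memory & not quantified\\
\citet{DKY23} & contraction, stable filter & window & set by the stability rate\\
\textbf{This work} & constant gain & deterministic window & finite\\
\textbf{This work} & span $H$ & randomized window & $\Theta(H/\eps)$\\
\textbf{This work} & span $H$ & deterministic window &
$\Theta\bigl(\frac H\eps(1+\frac{\log\log S}{H+\log(1/\eps)})\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\paragraph{POMDP}
A POMDP has finite sets $\cS,\cA,\cO$ of states, actions and observations, a kernel $P(s',o\mid s,a)$, and rewards $r(s,a)\in[0,1]$. At time $t=0,1,\dots$ the agent chooses $a_t$ and earns $r_t=r(s_t,a_t)$. Then $(s_{t+1},o_t)\sim P(\cdot\mid s_t,a_t)$, and the agent sees only $o_t$. A policy maps the history $(a_0,o_0,\dots,a_{t-1},o_{t-1})$ to a distribution over actions. We assume $|\cA|\ge2$, since otherwise there is only one policy.

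\paragraph{Values and gain}
For a prior $b$ on $s_0$, let $V_T^\pi(b)=\E\sum_{t<T}r_t$ and $V_T^*(b)=\max_\pi V_T^\pi(b)$. We identify a state with the point mass on it. The gain of $\pi$ is $\rho^\pi(b)=\liminf_T V_T^\pi(b)/T$.

\paragraph{Span}
For $H\ge1$, we say that the POMDP has \emph{span at most $H$} if there is a number $\rho^*\in[0,1]$ such that
\begin{equation}\label{eq:span}
|V_T^*(b)-T\rho^*|\le H\qquad\text{for all $T$ and all priors $b$.}
\end{equation}
In this case no policy has gain above $\rho^*$. Condition~\eqref{eq:span} holds whenever the average reward optimality equation has a solution $h^*$ with $sp(h^*):=\sup h^*-\inf h^*\le H$. The converse holds up to a factor of $3$ (Proposition~\ref{prop:bias}).

\paragraph{Window policies}
For $L\ge1$, an \emph{$L$-window policy} chooses the distribution of $a_t$ as a fixed function of the last $L$ action-observation pairs. When $t<L$ it sees the whole history. It is \emph{$\eps$-optimal} if $\rho^\pi(s)\ge\rho^*-\eps$ for every state $s$.

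Let $L_{\rm rand}(H,\eps,S)$ be the least $L$ such that every POMDP with at most $S$ states and span at most $H$ has an $\eps$-optimal $L$-window policy. Define $L_{\rm det}(H,\eps,S)$ in the same way for deterministic policies. Throughout, $\log$ has base $2$, and
\[
\Lambda:=H+\log(1/\eps).
\]

\section{Main results}

\begin{theorem}\label{thm:rand}
(Main Result - Randomized Upper Bound)
Suppose the span is at most $H$. For every integer $n\ge1$, there is a $1000n$-window policy $\pi$ such that
\[
T\rho^*-V_T^\pi(s)\le 5H\,(T/n+1)\qquad\text{for all $s$ and $T$.}
\]
In particular, $n=\lceil5H/\eps\rceil$ gives an $\eps$-optimal policy.
\end{theorem}

The hidden chain may be periodic or reducible, the observations may be uninformative, and $\pi$ need not mix.

\begin{theorem}\label{thm:det}
(Main Result - Deterministic Upper Bound)
There is a universal constant $C$ with the following property. If the span is at most $H$, $S\ge\max\{|\cS|,2\}$ and $0<\eps\le1/2$, then there is a deterministic $\eps$-optimal $L$-window policy with
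\[
L\le C\,\frac H\eps\Bigl(1+\frac{\log\log S}{\Lambda}\Bigr).
\]
It suffices that~\eqref{eq:span} hold for all $T$ up to this bound.
\end{theorem}

\begin{theorem}\label{thm:lower}
(Main Result - Lower Bound)
Let $H\ge2$.
\begin{enumerate}
\item[(a)] For every $L\ge2$, there is a POMDP with six states, two actions, three observations and span at most $H$ in which every $L$-window policy satisfies
\[
\rho^*-\min_s\rho^\pi(s)\ge\frac{H}{H+96L}.
\]
\item[(b)] For every $0<\eps\le1/16$ and $L\ge H/\eps$, there is a POMDP with two actions, one observation, span at most $H$ and $\log\log|\cS|\le43\Lambda\eps L/H$ in which no deterministic $L$-window policy is $\eps$-optimal.
\end{enumerate}
\end{theorem}

Together these theorems determine both window lengths.

\begin{corollary}\label{cor:tight}
Uniformly over $H\ge1$, $0<\eps\le1/32$ and $S\ge6$,
\[
L_{\rm rand}=\Theta\Bigl(\frac H\eps\Bigr),\qquad
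L_{\rm det}=\Theta\left(\frac H\eps\Bigl(1+\frac{\log\log S}{H+\log(1/\eps)}\Bigr)\right).
\]
\end{corollary}

The span need not be finite if one asks only for some finite window.

\begin{corollary}\label{cor:const}
Suppose $V_T^*(b)/T\to\rho^*$ for every prior $b$. Then for every $\eps>0$, some deterministic window policy is $\eps$-optimal.
\end{corollary}

In every finite POMDP, $V_T^*(b)/T$ converges to the optimal gain from $b$ \citep{RSV02}. The hypothesis of Corollary~\ref{cor:const} therefore says that the optimal gain is constant, and the corollary removes the internal memory from the theorem of \citet{YB08}.

\section{Analysis}

We state the lemmas and derive the main results here. The lemmas are proved in Appendix~\ref{app}.

\paragraph{Additional Notation}
The \emph{loss} over a set of times is the sum of $\rho^*-r_t$ over that set. Each term lies in $[-1,1]$. We name two of the actions $0$ and $1$, and let $x_t=\mathbf 1\{a_t\ne0\}$ be the \emph{bit} played at time $t$. Given $n$, we put $N=500n$ and $z_t=(x_{t-N},\dots,x_{t-1})$. A \emph{plan} is a deterministic policy for $N$ steps. A plan started in the middle of the interaction sees only the history since its start.

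\subsection{Upper bound}

The first lemma is our version of the reduction of \citet{WWY22}. We use a finite horizon in place of a discount factor because the window is finite.

\begin{lemma}\label{lem:restart}
Suppose~\eqref{eq:span} holds for $T\le N$. Then there is a distribution $\sigma$ on plans with the following property. Start in any state, draw a plan from $\sigma$, and follow it until a time $\tau\le N$. The decision to stop may depend on the plan, on the history so far, and on anything determined before the draw. Then the expected loss before time $\tau$ is at most $2H$.
\end{lemma}

\begin{proof}[Proof Idea]
The minimax theorem gives a mixture whose full run loses at most $H$ from every state. The part of the run after $\tau$ can recover at most $H$.
\end{proof}

The second lemma concerns bit sequences only.

\begin{lemma}\label{lem:clock}
For every $n\ge1$ there are a set $\mathcal C\subseteq\{0,1\}^N$ and a map $f:\{0,1\}^N\to\{0,1,*\}$ with the following properties. Call $t$ a \emph{cut} if $z_t\in\mathcal C$. Then for every $x\in\{0,1\}^{\mathbb Z}$:
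\begin{enumerate}
\item[(a)] Any two cuts are more than $n$ apart.
\item[(b)] For every $t_0$, there is a first time $t\ge t_0+4n$ with $f(z_t)\ne*$, and $t<t_0+N$. If $x_t=f(z_t)$ at this time, then there is a cut in $(t_0,t_0+N]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Idea]
We thin the integers level by level. A position survives a level if it is isolated at that level's scale, or if it completes a short bit pattern. The density falls geometrically, which leads to (a). For (b), every long interval contains a position with no recent position of a higher level. One suitable bit lifts it by a level. It is then isolated at all remaining levels and survives to the top.
\end{proof}

\paragraph{Segments}
By Lemma~\ref{lem:clock}(b), $\mathcal C$ is nonempty. Fix fictitious bits at negative times that make time $0$ a cut. A \emph{segment} runs from one cut up to, but not including, the next. In a segment starting at $t_0$, the \emph{override time} is the first $t\ge t_0+4n$ with $f(z_t)\ne*$, if the segment lasts that long. All policies below play the action $f(z_t)$ at the override time. Hence every segment has length in $(n,N]$, whatever else they do.

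\begin{proof}[Proof of Theorem~\ref{thm:rand}]
At each cut, and again just after each override time, start a fresh plan drawn from $\sigma$. A segment consists of at most two runs and one forced action. By Lemma~\ref{lem:restart}, its conditional expected loss is at most $4H+1\le5H$. This remains true if the segment is truncated at time $T$. At most $T/n+1$ segments start before $T$, which gives the stated bound.

It remains to implement this behavior as a window policy. Instead of storing the plan, draw each action from its conditional law under $\sigma$, given that the plan agrees with the current run so far. The starts and ends of runs depend only on past actions, so this leaves the law of the trajectory unchanged (Kuhn's theorem).

At time $t$, the latest cut lies in $(t-N,t]$. The last $2N$ actions determine $z_u$ for all $u$ in this interval. They therefore determine that cut, the override time if it has arrived, and the start of the current run. The history of that run also lies in the window. So the policy is a $2N$-window policy.
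\end{proof}

\paragraph{Programs that identify themselves}
A \emph{program} is a deterministic rule for playing one segment. Its inputs are the word $z\in\mathcal C$ preceding the segment and the history within the segment. Fix integers $K,m\ge2$, and put
\[
R=1+\Bigl\lfloor\frac{\log K}{\lceil H\rceil+\log m}\Bigr\rfloor.
\]
For each $k\le K$, draw a list of $R+2$ plans from $\sigma$, all independently. We define programs $\Sigma_1,\dots,\Sigma_K$ in this order.

While $\Sigma_k$ runs, its \emph{rivals} are the programs $\Sigma_{k'}$ with $k'<k$ that would have chosen all the same actions so far in this segment. Let $v$ be their current number. Program $\Sigma_k$ starts the first plan of its list and obeys three rules.
\begin{enumerate}
\item Let $a$ be the action proposed by the current plan. If at most $(1-1/m)v$ rivals would now choose $a$, play $a$. This includes the case $v=0$.
\item Otherwise, abandon the plan and make a \emph{burst}. For each of $\lceil H\rceil+1$ steps, play whichever of the actions $0,1$ is chosen by fewer current rivals, with ties going to $0$. Then start the next plan.
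\item At the override time, play the prescribed action instead, and then start the next plan.
\end{enumerate}
Note that $\Sigma_k$ depends only on the first $k$ lists.

\begin{lemma}\label{lem:ident}
Suppose $n\ge m\ln K+\lceil H\rceil+1$. In every segment played by $\Sigma_k$, there are at most $R$ bursts, all bursts end within the first $n$ steps, and no rival remains after those steps.
\end{lemma}

\begin{proof}[Proof Idea]
Every step removes at least a $1/m$ fraction of the rivals, and every burst divides their number by at least $m2^{\lceil H\rceil}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\emph{Parameters.} Put $Q=1+\log\log S/\Lambda$. For a constant $c\ge2$, set
\[
n=\lceil cHQ/\eps\rceil,\qquad m=\lceil\eps^{-1/2}\rceil,\qquad K=\lceil10^9\eps^{-2}n\log S\rceil.
\]
With universal implied constants, $\log K=O(Q\Lambda\log c)$. Since $\lceil H\rceil+\log m\ge\Lambda/2$, we have $R=O(Q\log c)$. Since $m\Lambda=O(H/\eps)$, we have $m\ln K=O((HQ/\eps)\log c)$. A large universal $c$ therefore ensures both the hypothesis of Lemma~\ref{lem:ident} and
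\begin{equation}\label{eq:R}
10HR\le\eps n/2.
\end{equation}

\emph{The policy.} Play $\Sigma_1,\dots,\Sigma_K$ cyclically, one program per segment. For every choice of the lists, this is a deterministic $3N$-window policy. This is clear while the whole history is visible. Later, the last two cuts lie in $(t-2N,t]$, so the window reveals both cuts, the words preceding them, and the previous segment. By Lemma~\ref{lem:ident}, the index used in that segment is the least $k$ for which $\Sigma_k$ is consistent with it. This determines the current program, and the inputs of that program are also in the window.

\emph{Choice of the lists.} Fix $(s,z)\in\cS\times\mathcal C$, and run one cycle of $K$ segments from this start. Let $Y_k$ be the expected loss of segment $k$, where the lists are fixed and the expectation is over the POMDP. Then $|Y_k|\le N$, and $Y_k$ is a function of the first $k$ lists.

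Condition on the first $k-1$ lists. They determine the law of the start of segment $k$, as well as all the rivals. Each plan in list $k$ is unused until its run begins, so Lemma~\ref{lem:restart} applies to each run. There are at most $R+2$ runs and at most $R(\lceil H\rceil+1)+1$ other steps. Hence
\[
\E[Y_k\mid\text{lists }1,\dots,k-1]\le2H(R+2)+3HR+1\le10HR.
\]
By~\eqref{eq:R} and the Azuma--Hoeffding inequality,
\[
\Pr\Bigl(\sum_{k=1}^KY_k>\eps nK\Bigr)
\le\exp\Bigl(-\frac{K(\eps n/2)^2}{2N^2}\Bigr)
=\exp\Bigl(-\frac{K\eps^2}{2\cdot10^6}\Bigr)
\le e^{-N\log S}<\frac1{S2^N}.
\]
A union bound gives lists for which one cycle has expected loss at most $\eps nK$ from every start $(s,z)$. Fix such lists.

A cycle lasts between $nK$ and $NK$ steps. So at most $T/(nK)+1$ cycles start before time $T$, and completing the last one changes the loss by at most $NK$. Thus
\[
T\rho^*-V_T^\pi(s)\le\eps T+\eps nK+NK,
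\]
and $\pi$ is $\eps$-optimal. Its window length is $3N=O(HQ/\eps)$, and we used~\eqref{eq:span} only for $T\le N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
The functions $V_T^*/T$ are $1$-Lipschitz in $\ell_1$, so they converge uniformly on the simplex. Hence $\max_{T\le L}\|V_T^*-T\rho^*\|_\infty=o(L)$. For fixed $\eps\le1/2$ and $S$, the bound in Theorem~\ref{thm:det} is $O(H)$. For large $H$, condition~\eqref{eq:span} therefore holds up to that bound, and the theorem applies.
\end{proof}

\subsection{Lower bound}

Both hard instances have actions $\{0,1\}$, and both charge the agent for using its actions as memory.

\paragraph{The POMDP $M_1$}
A state consists of a bit $\beta$, which never changes, and one of three modes. After each step the agent observes the new mode.
\begin{itemize}
\item \emph{Quiet} has reward $1$. Action $0$ leads to query with probability $1/L$, and otherwise to quiet. Action $1$ leads to penalty.
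\item \emph{Query} has reward $1$. Action $\beta$ leads to quiet, and the other action leads to penalty.
\item \emph{Penalty} has reward $0$. Either action leads to quiet with probability $2/H$, and otherwise to penalty.
\end{itemize}

\begin{lemma}\label{lem:M1}
$M_1$ has span at most $H$, with $\rho^*=1$. Every $L$-window policy has gain at most $1-H/(H+96L)$ from some state.
\end{lemma}

\begin{proof}[Proof Idea]
An unrestricted agent learns $\beta$ once. A window policy must either pay to refresh this knowledge every $L$ steps, or guess.
\end{proof}

\paragraph{The POMDP $M_2$}
There is only one observation. Put
\[
\kappa=\frac{\eps L}H\ge1,\qquad D=\Bigl\lfloor\frac H2\Bigr\rfloor,\qquad
g=\Bigl\lfloor\frac H{8\eps}\Bigr\rfloor,\qquad \bar p=\lceil2^{40\kappa\Lambda}\rceil.
\]
A state consists of a \emph{record} and a mode. The record is a binary word of length at most $\bar p+L$. Each action is appended to it, and the oldest symbol is dropped if the length would exceed this limit. The modes are as follows.
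\begin{itemize}
\item \emph{Watch} changes to trap$(p)$ once the record is full and has a period at most $\bar p$. Here $p$ is its least period.
\item \emph{Trap}$(p)$, for $1\le p\le\bar p$, occurs only with a full record. It changes to free when the action differs from the symbol $p$ places earlier.
\item \emph{Free} is permanent.
\end{itemize}
Call a symbol $1$ \emph{early} if another $1$ precedes it at distance less than $g$. Call time $t$ \emph{crowded} if an early $1$ occurs in $(t-D,t]$. Since $g+D\le L$, this is determined by the record and the current action. The reward is $0$ at crowded times. At other times it is $1-2\eps$ in a trap mode, and $1$ in the other modes.

\begin{lemma}\label{lem:M2}
$M_2$ has span at most $H$, with $\rho^*=1$, and $\log\log|\cS|\le43\kappa\Lambda$. From the empty record in watch mode, every deterministic $L$-window policy has gain less than $1-\eps$.
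\end{lemma}

\begin{proof}[Proof Idea]
An occasional coin flip escapes the trap cheaply. A deterministic window policy is eventually periodic. If few of its steps are crowded, it visits few distinct windows, so its period is at most $\bar p$ and it is trapped forever.
\end{proof}

Lemmas~\ref{lem:M1} and~\ref{lem:M2} prove Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds are Theorems~\ref{thm:rand} and~\ref{thm:det}. For the lower bounds, first let $H\ge2$ and $\eps\le1/16$. Theorem~\ref{thm:lower}(a) excludes every $L$ with $2\le L<H(1/\eps-1)/96$. Since windows have length at least $1$, this gives $L_{\rm det}\ge L_{\rm rand}=\Omega(H/\eps)$.

Next put $L=\lfloor H\log\log S/(43\Lambda\eps)\rfloor$. If $L\ge H/\eps$, then Theorem~\ref{thm:lower}(b) gives $L_{\rm det}>L$. Otherwise $\log\log S/\Lambda=O(1)$, and the first bound suffices. For $1\le H<2$, use the instances for $(2H,2\eps)$ and halve their rewards.
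\end{proof}

\section{Relationship Between Different Assumptions}\label{sec:rel}

\subsection{$H$ is the span of the optimal bias}

Let $r(b,a)$ be the mean reward under belief $b$. Let $(P_ah)(b)$ be the expectation of $h$ at the posterior after playing $a$ and seeing one observation. The average reward optimality equation is
\begin{equation}\label{eq:acoe}
\rho^*+h(b)=\max_a\{r(b,a)+(P_ah)(b)\}.
\end{equation}
The next fact follows from the classical vanishing discount argument (see \citealp{P80}). We include it to identify our parameter.

\begin{proposition}\label{prop:bias}
If~\eqref{eq:acoe} has a solution with $sp(h)\le H$, then~\eqref{eq:span} holds. If~\eqref{eq:span} holds, then~\eqref{eq:acoe} has a solution with $sp(h)\le3H$.
\end{proposition}

\begin{proof}
Iterating~\eqref{eq:acoe} gives $V_T^*+\inf h\le T\rho^*+h\le V_T^*+\sup h$. This proves the first claim.

Now assume~\eqref{eq:span}. Every policy has $V_T^\pi\le T\rho^*+H$. Consequently, a policy that is optimal from $b$ for horizon $T'$ has $V_T^\pi(b)\ge T\rho^*-2H$ for all $T\le T'$. Discounted values satisfy $V_\gamma^\pi=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}V_T^\pi$. Letting $T'\to\infty$, we find that $h_\gamma:=V_\gamma^*-\rho^*/(1-\gamma)$ takes values in $[-2H,H]$.

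The function $h_\gamma$ is convex and solves~\eqref{eq:acoe} with $\gamma P_a$ in place of $P_a$. A uniformly bounded sequence of convex functions on a relatively open convex set has a pointwise convergent subsequence \citep[Theorem 10.9]{R70}. Apply this, as $\gamma\to1$, on the relative interior of each face of the simplex. Since $(P_ah_\gamma)(b)$ is a finite sum, the limit solves~\eqref{eq:acoe}.
\end{proof}

\subsection{Bounded span does not require filter stability}

In $M_1$, an agent that starts in quiet mode and always plays $1$ never sees a query. Its posterior on $\beta$ equals its prior forever, although the span is at most $H$.

More generally, suppose that for each state $s$ the agent has a way to stop in $s$, from an unknown initial state, within $D_0$ expected steps. Then $V_T^*(b)\ge V_T^*(s)-D_0$ for all $b,s$, so $sp(V_T^*)\le D_0$ by convexity. The sequence $\min_bV_T^*(b)$ is superadditive and $\max_bV_T^*(b)$ is subadditive. By Fekete's lemma, they enclose $T\rho^*$ for a common $\rho^*$. Hence~\eqref{eq:span} holds with $H=\max\{D_0,1\}$. This covers every communicating MDP with an added action that reveals the state without changing it, even if the other actions reveal nothing.

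\subsection{Two conditions that cannot be dropped}

Corollary~\ref{cor:const} fails without constant gain. In $M_1$, fix the query probability at $1/2$, make penalty absorbing, and add an initial step that reveals $\beta$ and leads to quiet. With a uniform prior on $\beta$, the optimal gain is $1$. Under any window policy, the argument of Lemma~\ref{lem:M1} shows that for one value of $\beta$ the process is absorbed almost surely. Its gain is therefore at most $1/2$.

The window must also include actions. Take a single observation, let the state be the previous action, and pay $1$ for switching between the two actions. The span is at most $1$ and $\rho^*=1$. A window policy that sees only observations eventually plays i.i.d.\ actions, so its gain is at most $1/2$.

\section{Conclusion}

The span of the optimal bias determines the worst-case window length for average reward POMDPs, up to a doubly logarithmic term in the number of states that only deterministic policies pay. No stability of the filter is needed. We have not optimized the constants.

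Our results concern what window policies can represent. They do not give an efficient planner, and they do not show that a method such as finite-window Q-learning finds these policies. The instance $M_2$ also uses the fact that rewards are not observed. It remains open whether the deterministic window can be shorter when every reward is revealed.

\begin{thebibliography}{99}\small

\bibitem[Alth\"ofer(1994)]{A94}
I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 1994.

\bibitem[Chatterjee et~al.(2022)]{CSZ22}
K.~Chatterjee, R.~Saona and B.~Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. \emph{Mathematics of Operations Research}, 2022.

\bibitem[Cole and Vishkin(1986)]{CV86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 1986.

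\bibitem[Demirci et~al.(2023)]{DKY23}
Y.~E. Demirci, A.~D. Kara and S.~Y\"uksel. Average cost optimality of partially observed MDPs: contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111, 2023.

\bibitem[Demirci et~al.(2024)]{DKY24}
Y.~E. Demirci, A.~D. Kara and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

\bibitem[Golowich et~al.(2023)]{GMR23}
N.~Golowich, A.~Moitra and D.~Rohatgi. Planning and learning in partially observable systems via filter stability. \emph{STOC}, 2023.

\bibitem[Jordan and Kamgarpour(2026)]{JK26}
P.~Jordan and M.~Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

\bibitem[Kara and Y\"uksel(2022)]{KY22}
A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 2022. arXiv:2010.07452.

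\bibitem[Kara and Y\"uksel(2023)]{KY23}
A.~D. Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Mathematics of Operations Research}, 2023. arXiv:2103.12158.

\bibitem[Kempa and Kociumaka(2019)]{KK19}
D.~Kempa and T.~Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. \emph{STOC}, 2019.

\bibitem[Krieger(1982)]{K82}
W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems}, 1982.

\bibitem[Lehrer(1988)]{L88}
E.~Lehrer. Repeated games with stationary bounded recall strategies. \emph{Journal of Economic Theory}, 1988.

\bibitem[Lipton and Young(1994)]{LY94}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.

\bibitem[Mehlhorn et~al.(1997)]{MSU97}
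K.~Mehlhorn, R.~Sundar and C.~Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. \emph{Algorithmica}, 1997.

\bibitem[Platzman(1980)]{P80}
L.~K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. \emph{SIAM Journal on Control and Optimization}, 1980.

\bibitem[Rockafellar(1970)]{R70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rosenberg et~al.(2002)]{RSV02}
D.~Rosenberg, E.~Solan and N.~Vieille. Blackwell optimality in Markov decision processes with partial observation. \emph{Annals of Statistics}, 2002.

\bibitem[Sharan et~al.(2018)]{SKLV18}
V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.

\bibitem[Wang et~al.(2022)]{WWY22}
J.~Wang, M.~Wang and L.~F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv preprint, December 2022.

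\bibitem[Yu and Bertsekas(2008)]{YB08}
H.~Yu and D.~P. Bertsekas. On near optimality of the set of finite-state controllers for average cost POMDP. \emph{Mathematics of Operations Research}, 2008.

\bibitem[Zurek and Chen(2024)]{ZC24}
M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Lemmas for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Consider the finite zero-sum game in which one player picks a plan $\pi$, the other picks a state $s$, and the payoff is $V_N^\pi(s)$. Its value is $\min_bV_N^*(b)\ge N\rho^*-H$. Let $\sigma$ be an optimal mixture of plans. Then a full run of $N$ steps has expected loss at most $H$ from every state.

Given a stopping rule, imagine continuing the plan to time $N$. Condition on the plan, on $\tau$, and on the entire trajectory up to $s_\tau$. The remainder is a policy for $N-\tau$ steps from $s_\tau$. By~\eqref{eq:span}, its expected loss is at least $-H$. Subtracting this from the loss of the full run proves the lemma.
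\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Let $w_i=3(6/5)^i$, and note that $w_i\ge i$ for all $i\ge0$. Let $q$ be the least index with $w_q>36n$, and write $w=w_q$. Then
\[
w\le44n,\qquad 1\le q\le w,\qquad \sum_{i<q}w_i\le5w.
\]

\emph{Construction.} Given $x$, we define sets $\mathbb Z=E_0\supseteq E_1\supseteq\dots\supseteq E_q$. At level $i$, the \emph{label} of $p\in E_i$ is the bit $x_{p+i}$. The \emph{predecessor} of $p$ is the largest element of $E_i\cap[p-w_i,p)$. If there is none, $p$ is \emph{isolated}. We put $p\in E_i$ into $E_{i+1}$ in exactly the following cases:
\begin{enumerate}
\item[(i)] $p$ is isolated.
\item[(ii)] $p$ has a predecessor $p'$, and the labels of $(p',p)$ are $(0,1)$.
\item[(iii)] $p$ has a predecessor $p'$, which has a predecessor $p''$, and the labels of $(p'',p',p)$ are $(1,1,0)$.
\end{enumerate}
Call $t$ a \emph{signal} if $t-q\in E_q$. Call $t$ a \emph{cut} if it is a signal and $[t-n,t)$ contains no signal. Property (a) is then immediate.

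Call a bit $\xi$ \emph{decisive} at time $t$ if every sequence that agrees with $x$ before $t$, and has $\xi$ at $t$, has a signal in $(t,t+q]$.

\emph{Locality.} By induction, whether $p\in E_i$ depends only on the bits at times in $[p-2\sum_{j<i}w_j,\;p+i-1]$. So whether $t$ is a signal depends only on the bits in $[t-11w,t-1]$. All definitions are shift invariant, and $11w+n\le N$. Hence $z_t$ determines both whether $t$ is a cut and which bits are decisive at $t$. This defines $\mathcal C$. Let $f(z_t)$ be the least decisive bit, or $*$ if there is none.

\emph{Step 1: every signal has a cut at most $4n$ steps before it.}
Let $p_1<p_2<p_3$ be consecutive elements of $E_i$, none of them isolated. They cannot all belong to $E_{i+1}$. Indeed, if $p_2$ satisfies (ii), then $p_3$ satisfies neither (ii) nor (iii). If $p_2$ satisfies (iii), then $p_1$ satisfies neither.

Fix an interval of $T$ integers, and let $e_i$ be the number of its points in $E_i$. At most $T/w_i+1$ of these points are isolated at level $i$. Split the $e_i$ points into consecutive triples, with at most two left over. This gives
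\[
e_{i+1}\le\tfrac23e_i+\tfrac23+T/w_i+1.
\]
Since $e_0=T$ and $w_{i+1}=\frac65w_i$, induction yields $e_i\le6T/w_i+5$.

For $T=5n+1$, we obtain $e_q\le36n/w+5<6$. So there are no six signals with consecutive gaps at most $n$. Starting from any signal, move to the previous signal as long as it is within distance $n$. After at most four moves we are at a cut.

\emph{Step 2: every interval $[u,u+6w]$, for integer $u$, contains an exposed position.}
Let $\lambda(p)=\max\{i:p\in E_i\}$. Call $p$ \emph{exposed} if
\[
E_j\cap[p-w_j,p)=\emptyset\qquad\text{for all $j$ with }\lambda(p)<j\le q.
\]
Start at $u+\lfloor6w\rfloor$. If the current position $p$ is not exposed, jump to a point of $E_j\cap[p-w_j,p)$ for some $j>\lambda(p)$. The indices $j$ used in successive jumps strictly increase. So the walk ends at an exposed position, after a total distance of at most $\sum_{j\le q}w_j\le6w$. This distance is an integer, so the final position is at least $u$.

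\emph{Step 3: if $p$ is exposed, a decisive bit exists at some time in $[p,p+q)$.}
Let $i=\lambda(p)$. If $i=q$, then $p+q$ is a signal, and by locality the actual bit at time $p+q-1$ is decisive.

Suppose $i<q$. Since $p\notin E_{i+1}$, it has a predecessor $p'$ at level $i$. Since $p$ is exposed, $p'\notin E_{i+1}$. Hence $p'$ has a predecessor $p''$, and the labels of $(p'',p')$ are not $(0,1)$. If $p'$ has label $0$, put $\xi=1$. Otherwise these labels are $(1,1)$, and we put $\xi=0$. We claim that $\xi$ is decisive at time $p+i$.

Let $x'$ agree with $x$ before time $p+i$ and have $x'_{p+i}=\xi$. Let $E'_j$ be its sets. Every $y\in E_j$ with $y<p$ satisfies $y+j<p+i$. This is clear when $j\le i$. When $j>i$, exposure gives $y<p-w_j\le p-j$. So no label that is read at a position below $p$ has changed. Induction on $j$ now gives
\[
E'_j\cap(-\infty,p)=E_j\cap(-\infty,p)\qquad\text{for all }j\le q.
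\]
The labels of $p$ at levels below $i$ are also unchanged, so $p\in E'_i$. By the choice of $\xi$, rule (ii) or (iii) puts $p$ into $E'_{i+1}$. By exposure, $p$ is isolated at every later level, so $p\in E'_q$. Thus $p+q$ is a signal of $x'$, which proves the claim.

\emph{Conclusion.} By Steps 2 and 3, the first time $t\ge t_0+4n$ with a decisive bit satisfies $t\le t_0+4n+7w$. If $x_t=f(z_t)$, there is a signal in $(t_0+4n,\;t_0+4n+8w]$. By Step 1, there is a cut in $(t_0,\;t_0+4n+8w]$. Since $4n+8w<N$, property (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
A segment lasts more than $n$ steps, and its override time does not occur in the first $n$. So only rules 1 and 2 apply during those steps.

A step under rule 1 multiplies $v$ by at most $1-1/m$. A step in a burst multiplies it by at most $1/2\le1-1/m$. Initially $v<K$, so $v=0$ after $\lceil m\ln K\rceil$ steps. A burst starts only when $v\ge1$. Hence all bursts end within $\lceil m\ln K\rceil+\lceil H\rceil\le n$ steps.

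At the start of a burst, more than $(1-1/m)v$ rivals choose the proposed action $a$. One of the actions $0,1$ differs from $a$, so the first step of the burst leaves fewer than $v/m$ rivals. Each further step leaves at most half of them. A burst therefore divides $v$ by at least $m2^{\lceil H\rceil}$. If a $j$th burst starts, then $(m2^{\lceil H\rceil})^{j-1}\le K$, and so $j\le R$.
\end{proof}

\subsection{Lemmas for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:M1}]
\emph{Span.} Consider the policy that plays $0$ everywhere until it answers an observed query wrongly. From then on it plays $1$ at queries and $0$ elsewhere. From any initial state, it has at most two stays in penalty mode: one beginning at time $0$ or $1$, and one after that wrong answer. Each stay has mean length $H/2$. Hence $T-H\le V_T^*(b)\le T$.

\emph{Window policies.} Fix an $L$-window policy. Let $u$ be the window consisting of $L-1$ pairs $(0,\text{quiet})$ followed by $(0,\text{query})$. Choose $\beta$ so that the policy plays $\beta$ at $u$ with probability at most $1/2$.

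Condition on any history ending in quiet mode. Generate the coming queries with independent coins of bias $1/L$. The first success has index in $(L,2L]$ with probability
\[
(1-1/L)^L\bigl(1-(1-1/L)^L\bigr)\ge\tfrac14\cdot\tfrac12.
\]
On this event, either the agent plays $1$ before the query and is penalized, or it reaches the window $u$. In the second case it is penalized with probability at least $1/2$. Query mode is always left in one step. So from any history outside penalty mode, a penalty begins within $2L+2\le3L$ steps with probability at least $1/16$. Every stay outside penalty mode thus has conditional mean length at most $48L$.

The state and the window form a finite Markov chain. Consider any recurrent class with the chosen $\beta$, and let $\nu$ be its rate of entries into penalty mode. The fraction of time in penalty mode is $\nu H/2$, and the fraction outside is at most $48L\nu$. The first fraction is therefore at least $H/(H+96L)$.
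\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M2}]
\emph{Size.} We have $L=\kappa H/\eps\le2^{\kappa+\Lambda}\le\bar p$. So
\[
|\cS|\le2^{2\bar p+1}(\bar p+2)\le2^{4\bar p},
\qquad
\log\log|\cS|\le3+40\kappa\Lambda\le43\kappa\Lambda.
\]

\emph{Span.} Play a fair coin at times $g,2g,3g,\dots$, and play $0$ otherwise. This never produces an early $1$, so from any initial state at most $D$ steps are crowded. There is at most one stay in a trap mode. Each coin played during that stay ends it with probability $1/2$, so its expected length is at most $2g$. The total expected shortfall from reward $1$ is at most $D+4\eps g\le H$. Hence $T-H\le V_T^*(b)\le T$.

\emph{A good policy has a short period.} Suppose a deterministic $L$-window policy has gain at least $1-\eps$ from the empty record in watch mode. There is only one observation, so from time $L$ on, each window determines the next. The windows eventually cycle through $p$ distinct binary words. The actions and the crowded times then also repeat with period $p$.

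At most an $\eps$ fraction of the times in the cycle are crowded. By Markov's inequality, at least $p/2$ of these windows cover at most $2\eps L$ crowded times. We count such windows.

The ones that are not early are at least $g$ apart, so a window contains at most $L/g+1$ of them. Cover the early ones greedily from the left by disjoint intervals $[t,t+D)$, each starting at an early one. These intervals consist of crowded times, and all but the last lie inside the window. So there are at most $2\eps L/D+1$ of them.

Since $g\ge H/(16\eps)$ and $D\ge H/4$, all ones in the window are covered by at most $24\kappa+2\le26\kappa$ intervals of length $D$. Also $26\kappa\le L$. The word is determined by the starting points of these intervals and their contents. So the number of such words is at most
\[
\Bigl(\frac{eL}{26\kappa}\Bigr)^{26\kappa}2^{26\kappa D}
\le(H/\eps)^{26\kappa}\,2^{13\kappa H}\le2^{39\kappa\Lambda}.
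\]
It follows that $p\le2\cdot2^{39\kappa\Lambda}\le\bar p$.

\emph{The trap.} Since $p\le\bar p$, the system enters some mode trap$(p')$ at some time $t$. The record then consists of $\bar p+L$ actions of the policy and has period $p'\le\bar p$. So the windows at times $t$ and $t-p'$ both have full length and are equal. By determinism, $a_u=a_{u-p'}$ for all $u\ge t$. The trap is never left, and the gain is at most $1-2\eps$. This is a contradiction.
\end{proof}

\end{document}
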